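\documentclass[11pt]{article}
\usepackage[margin=1.1in,letterpaper]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,xspace,algorithm,algpseudocode}

\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle {#1},\, {#2} \rangle}
\newcommand{\norm}[1]{\|{#1}\|}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\grad}{grad}
\newcommand{\srfw}{\textsc{Srfw}\xspace}
\newcommand{\svrfw}{\textsc{Svr-Rfw}\xspace}
\newcommand{\spiderfw}{\textsc{Spider-Rfw}\xspace}
\newcommand{\spider}{\textsc{Spider}\xspace}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}[theorem]{Remark}
\numberwithin{equation}{section}

\title{One short convergence proof for three stochastic\\ Frank-Wolfe methods on Riemannian manifolds}
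\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weber and Sra showed that three stochastic Riemannian Frank-Wolfe methods, built on minibatch, \textsc{Svrg} and \spider gradient estimates, reach an expected Frank-Wolfe gap of $O(1/\sqrt T)$ in $T$ iterations on nonconvex problems. We give a single self-contained proof for all three, about a page long. It rests on one identity for the error of the gradient estimate and one deterministic inequality for a step, and it needs no Lyapunov function and no stochastic surrogate for the gap. The oracle complexities and the rates for geodesically convex objectives follow in a few lines. Two examples mark the limits of the result: the \textsc{Svrg} variant cannot return its last iterate, and the constant of the finite-sum \spider variant must depend on the size of the component gradients.
\end{abstract}

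\section{Introduction}
Let $\Xc$ be a compact, geodesically convex subset of a Riemannian manifold $\Mc$. This note concerns the smooth, possibly nonconvex problems
\begin{align}
\label{eq:stoch} \min_{x\in\Xc}\ \Phi(x)&:=\E_\xi[\phi(x,\xi)],\\
\label{eq:sum} \min_{x\in\Xc}\ \Phi(x)&:=\tfrac1m\textstyle\sum_{i=1}^m\phi_i(x).
\end{align}
We view \eqref{eq:sum} as the case of \eqref{eq:stoch} in which $\xi$ is uniform on $\{1,\dots,m\}$, and put $m=\infty$ otherwise.

\citet{ws} proposed three projection-free methods for these problems: \srfw, \svrfw and \spiderfw. Their main result (Theorems~3.3, 3.10 and 3.16 of the arXiv version) is that each approaches stationarity at the rate $O(1/\sqrt T)$, which yields the complexities in Table~\ref{tab:main}. They give three separate convergence proofs. These use four lemmas on gradient estimates, two imported lemmas on a curvature constant, a stochastic version of the Frank-Wolfe gap and, for \svrfw, a Lyapunov function with recursively defined weights. We replace all of this by two short lemmas.

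\subsection{Summary of main contributions}
\begin{itemize}
\item We prove the three theorems at once, with the original step and batch sizes and explicit constants (Theorem~\ref{thm:main}). Each batch is assigned a price, and the mean squared error of an estimate is at most the expected total price of the batches it was built from. The only work specific to a method is one line that adds up its prices.
\item We deduce the oracle complexities (Corollary~\ref{cor:oracle}) and the geodesically convex rates, the latter for both a random and the last iterate (Corollary~\ref{cor:convex}). Bounds on the stochastic gradients are needed only in mean square.
\item In a few places the original pseudocode differs from what the original proofs analyze. Remark~\ref{rmk:reading} says how we read it, and Section~\ref{sec:examples} disproves two stronger readings of the result.
\end{itemize}

\begin{table}[t]
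\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccc}
\toprule
 & \srfw & \svrfw & \spiderfw\\
\midrule
SFO/IFO & $O(\epsilon^{-4})$ & $O(m+m^{2/3}\epsilon^{-2})$ & $O(\epsilon^{-3})$\\
RLO & $O(\epsilon^{-2})$ & $O(\epsilon^{-2})$ & $O(\epsilon^{-2})$\\
\bottomrule
\end{tabular}
\caption{Oracle calls sufficient for an expected Frank-Wolfe gap of at most $\epsilon$. The oracles are defined in Section~\ref{sec:oracles}.}
\label{tab:main}
\end{table}

\subsection{Related work}
The method of \citet{fw} was analyzed for nonconvex objectives by \citet{lj} and carried to manifolds by \citet{ws17}. The \textsc{Svrg} estimate is due to \citet{svrg}, and the \textsc{Sarah}/\spider estimate to \citet{sarah} and \citet{spider}. In Euclidean space, \citet{reddi} analyze nonconvex Frank-Wolfe with minibatches and, through a Lyapunov function, with \textsc{Svrg}. \citet{ysc} and \citet{shen} treat \spider. Our Lemma~\ref{lem:step} is the Riemannian form of the one-step inequality used in these three papers.

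Our Lemma~\ref{lem:error} descends from the variance bound of \citet{spider} and its Riemannian version \citep[Lemma~1]{rspider}. The view of \textsc{Svrg} and \textsc{Sarah} as two choices of which past iterates to difference appears in \citet{mice}, and \citet{luo} place many estimators under one error recursion. Unified Euclidean analyses of stochastic Frank-Wolfe are given by \citet{zoo} and \citet{boost}. They cover more estimators than we do, at the cost of an abstract hypothesis that must be verified for each. The former, for instance, uses two coupled recursions with six constants and a three-term Lyapunov function.

We found no other proof of the Riemannian result in the literature. The shortest argument we can assemble from published ones joins \citet{ysc} to \citet[Lemma~1]{rspider} for \spiderfw and adapts \citet{reddi} for the other two methods. For \spiderfw alone, our proof has the same outline and the saving is modest: one expansion of a square replaces separate treatments of the restart, the inherited error and the new batch. The larger saving is that the same lines also prove the other two theorems. We claim this simplification, and no new inequality.

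\section{Background and Notation}
\subsection{Riemannian manifolds}
We use only basic notions, for which see \citet{jost}. Let $d$ be the Riemannian distance and $D>0$ the diameter of $\Xc$. Geodesic convexity of $\Xc$ means that any $x,y\in\Xc$ are joined by a minimizing geodesic $\gamma_{x,y}:[0,1]\to\Xc$; if there are several, one is fixed. Its initial velocity is $\Exp_x^{-1}(y)\in T_x\Mc$, and parallel transport along it is a linear isometry $\Gamma_x^y:T_x\Mc\to T_y\Mc$. For $\eta\in[0,1]$,
\begin{equation}\label{eq:diam}
\norm{\Exp_x^{-1}(y)}=d(x,y)\le D,\qquad d(x,\gamma_{x,y}(\eta))\le\eta D .
\end{equation}

\subsection{Gradients, smoothness and convexity}
Stochastic gradients are unbiased: $\E_\xi\grad\phi(x,\xi)=\grad\Phi(x)$. We use the following conditions, for constants $L,C>0$ and all $x,y\in\Xc$:
\begin{align}
\norm{\grad\Phi(y)-\Gamma_x^y\grad\Phi(x)}&\le L\,d(x,y), \tag{A1}\label{A1}\\
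\E_\xi\norm{\grad\phi(x,\xi)}^2&\le C^2, \tag{A2}\label{A2}\\
\E_\xi\norm{\grad\phi(y,\xi)-\Gamma_x^y\grad\phi(x,\xi)}^2&\le L^2d^2(x,y). \tag{A3}\label{A3}
\end{align}
We assume \eqref{A1} throughout, \eqref{A2} for \srfw and \spiderfw, and \eqref{A3} for \svrfw and \spiderfw. \citet{ws} use the stronger forms of \eqref{A2} and \eqref{A3} in which the bound holds for every $\xi$. For a finite sum of smooth functions, \eqref{A2} is automatic for some $C$, because $\Xc$ is compact.

Let $\gamma=\gamma_{x,y}$ and $u=\Exp_x^{-1}(y)$. The velocity of a geodesic is parallel, so \eqref{A1} gives $\frac{d}{dt}\Phi(\gamma(t))\le\ip{\grad\Phi(x)}{u}+Lt\norm{u}^2$. Integrating,
\begin{equation}\label{eq:descent}
\Phi(\gamma(\eta))\le\Phi(x)+\eta\ip{\grad\Phi(x)}{u}+\tfrac12LD^2\eta^2 .
\end{equation}
The \emph{Frank-Wolfe gap} and the \emph{optimality gap} are
\[
\Gc(x):=\max_{y\in\Xc}\ip{-\grad\Phi(x)}{\Exp_x^{-1}(y)},\qquad \Delta(x):=\Phi(x)-\min_{\Xc}\Phi .
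\]
We call $\Phi$ \emph{g-convex} if $\Phi(y)\ge\Phi(x)+\ip{\grad\Phi(x)}{\Exp_x^{-1}(y)}$ on $\Xc$. In that case, taking $y$ to be a minimizer shows that $\Delta\le\Gc$.

\subsection{Oracle models}\label{sec:oracles}
One evaluation of $\grad\phi(x,\xi)$ counts as a call to the stochastic first-order oracle (SFO), or to the incremental one (IFO) for problem~\eqref{eq:sum}. Given $x\in\Xc$ and $g\in T_x\Mc$, the Riemannian linear oracle (RLO) returns a minimizer of $\ip{g}{\Exp_x^{-1}(y)}$ over $y\in\Xc$. All selections are assumed measurable.

\section{Algorithms}
All three methods run Algorithm~\ref{alg:fw}. They differ only in how they form $g_k$.

\begin{algorithm}[ht]
\caption{Riemannian Frank-Wolfe with estimated gradients}\label{alg:fw}
\begin{algorithmic}[1]
\State Given $x_0\in\Xc$ and $T\ge1$, set $\eta=1/\sqrt T$.
\For{$k=0,\dots,T-1$}
\State Form an estimate $g_k\in T_{x_k}\Mc$ of $\grad\Phi(x_k)$.
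\State $y_k\gets\argmin_{y\in\Xc}\ip{g_k}{\Exp_{x_k}^{-1}(y)}$ and $x_{k+1}\gets\gamma_{x_k,y_k}(\eta)$.
\EndFor
\State Return $\hat x=x_\tau$, with $\tau$ uniform on $\{0,\dots,T-1\}$ and independent of the run.
\end{algorithmic}
\end{algorithm}

\subsection{Gradient estimation}
Iteration $k$ uses a batch $S_k$, whose size $b_k$ may depend on earlier samples. The batch consists of fresh i.i.d.\ copies of $\xi$, unless it is declared \emph{full}, in which case it lists each index of the finite sum once. Write $\grad\Phi_{S_k}(x)$ for the average of $\grad\phi(x,\xi)$ over the batch. Every estimate has the form
\begin{equation}\label{eq:g}
g_k=\grad\Phi_{S_k}(x_k)-A\bigl(\grad\Phi_{S_k}(x_j)-g_j\bigr).
\end{equation}
In a \emph{restart}, $A=0$ and all terms involving $j$ are absent. In a \emph{correction from} $j<k$, $A=\Gamma_{x_j}^{x_k}$. A correction with $x_k=x_j$ just copies $g_j$ and needs no samples. The schedules are as follows.
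\begin{itemize}
\item \srfw restarts at every iteration, with $b_k=T$.
\item \svrfw, for problem~\eqref{eq:sum}, has an epoch length $K\ge1$. If $K$ divides $k$, it restarts with a full batch. Otherwise it corrects from the latest restart, with $b_k=K^2$.
\item \spiderfw has epoch length $n=\lceil\sqrt T\rceil$. If $n$ divides $k$, it restarts with $b_k=\lceil2B^2T\rceil$, where $B=C$ for \eqref{eq:stoch} and $B=LD$ for \eqref{eq:sum}. Otherwise it corrects from $k-1$, with
\[
b_k=\min\bigl\{m,\ \lceil2nTL^2d^2(x_{k-1},x_k)\rceil\bigr\},
\]
and this batch is full if $b_k=m$.
\end{itemize}

Define the \emph{price} of batch $k$ and the \emph{total price} of $g_k$ by
\[
(v_k,V_k):=\begin{cases}
\bigl(C^2/b_k,\ v_k\bigr)&\text{for a restart},\\[2pt]
\bigl(L^2d^2(x_j,x_k)/b_k,\ V_j+v_k\bigr)&\text{for a correction from } j,
\end{cases}
\]
except that $v_k:=0$ for a full batch or a copy.

\begin{lem}[Goodness of the estimates]\label{lem:error}
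The error $e_k:=g_k-\grad\Phi(x_k)$ satisfies $\E\norm{e_k}^2\le\E V_k$.
\end{lem}
\begin{proof}
Fix all samples drawn before iteration $k$. This fixes $x_j,x_k,e_j,A$ and $b_k$. The vector $Z(\xi):=\grad\phi(x_k,\xi)-A\grad\phi(x_j,\xi)$ has mean $\bar Z=\grad\Phi(x_k)-A\grad\Phi(x_j)$, so \eqref{eq:g} reads
\[
e_k=Ae_j+\frac1{b_k}\sum_{\xi\in S_k}\bigl(Z(\xi)-\bar Z\bigr).
\]
For a full batch or a copy, the last term is zero. Otherwise its summands are independent and centered, so all cross terms in $\norm{e_k}^2$ have mean zero, and
\[
\E_{S_k}\norm{e_k}^2=\norm{Ae_j}^2+\frac{\E_\xi\norm{Z(\xi)}^2-\norm{\bar Z}^2}{b_k}\le\norm{Ae_j}^2+v_k
\]
by \eqref{A2} or \eqref{A3}. Here $\norm{Ae_j}$ equals $0$ for a restart and $\norm{e_j}$ for a correction. Average over the earlier samples and use induction on $k$.
\end{proof}

\subsection{Convergence analysis}
\begin{theorem}[Convergence of \srfw, \svrfw and \spiderfw]\label{thm:main}
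For every $T\ge1$, each of the three methods satisfies
\[
\E[\Gc(\hat x)]\le\frac{\Delta(x_0)+c}{\sqrt T},\qquad c:=\tfrac12LD^2+2D\kappa .
\]
Here $\kappa=C$ for \srfw, $\kappa=LD$ for \svrfw, and $\kappa=\sqrt{(1+C^2/B^2)/2}$ for \spiderfw. The last value equals $1$ for problem~\eqref{eq:stoch}.
\end{theorem}

The proof needs one more lemma. It is deterministic, so it does not matter that the \spider estimate can be biased given $x_k$.

\begin{lem}[One step]\label{lem:step}
For any $g_k\in T_{x_k}\Mc$,
\[
\Delta(x_{k+1})\le\Delta(x_k)-\eta\,\Gc(x_k)+2\eta D\norm{e_k}+\tfrac12LD^2\eta^2 .
\]
\end{lem}
\begin{proof}
Let $u=\Exp_{x_k}^{-1}(y_k)$, and let $w=\Exp_{x_k}^{-1}(y)$ for a point $y$ attaining $\Gc(x_k)$. The choice of $y_k$ gives $\ip{g_k}{u-w}\le0$. Hence, by \eqref{eq:diam},
\begin{equation}\label{eq:compare}
\ip{\grad\Phi(x_k)}{u}+\Gc(x_k)=\ip{g_k-e_k}{u-w}\le\ip{e_k}{w-u}\le2D\norm{e_k}.
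\end{equation}
Insert this in \eqref{eq:descent}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first check that $V_k\le\kappa^2\eta^2$ on every run.
\begin{itemize}
\item For \srfw, $V_k=C^2/T$.
\item For \svrfw, the restart is free and $d(x_j,x_k)\le K\eta D$ by \eqref{eq:diam}, so $V_k\le L^2D^2\eta^2$.
\item For \spiderfw, $V_k$ is the sum of one restart price, at most $C^2/(2B^2T)$, and fewer than $n$ correction prices, each at most $1/(2nT)$.
\end{itemize}
By Lemma~\ref{lem:error}, $\E\norm{e_k}\le(\E\norm{e_k}^2)^{1/2}\le\kappa\eta$. Lemma~\ref{lem:step} therefore gives
\begin{equation}\label{eq:rec}
\E[\Delta(x_{k+1})]\le\E[\Delta(x_k)]-\eta\,\E[\Gc(x_k)]+c\eta^2 .
\end{equation}
Sum over $k<T$. Since $\Delta(x_T)\ge0$ and $T\eta^2=1$, we obtain $\sqrt T\,\E[\Gc(\hat x)]\le\Delta(x_0)+c$.
\end{proof}

\begin{cor}\label{cor:oracle}
Let $0<\epsilon\le1$, and take $K=\lceil m^{1/3}\rceil$ in \svrfw. The three methods reach $\E[\Gc(\hat x)]\le\epsilon$ with the oracle complexities in Table~\ref{tab:main}.
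\end{cor}
\begin{proof}
Take $T=\lceil(\Delta(x_0)+c)^2/\epsilon^2\rceil$, which is also the number of RLO calls. A restart evaluates $b_k$ gradients and a correction at most $2b_k$. So \srfw evaluates $T^2$ gradients, and \svrfw at most $\lceil T/K\rceil m+2K^2T\le m+3K^2T$. Since $Td^2(x_{k-1},x_k)\le D^2$, the count for \spiderfw is at most
\[
n\lceil2B^2T\rceil+2T\lceil2nL^2D^2\rceil=O(T^{3/2}).\qedhere
\]
\end{proof}

\begin{cor}\label{cor:convex}
For g-convex $\Phi$ and each of the three methods, both $\E[\Delta(\hat x)]$ and $\E[\Delta(x_T)]$ are at most $(\Delta(x_0)+c)/\sqrt T$.
\end{cor}
\begin{proof}
The first bound follows from $\Delta\le\Gc$. The same inequality turns \eqref{eq:rec} into $\E[\Delta(x_{k+1})]\le(1-\eta)\E[\Delta(x_k)]+c\eta^2$. Thus $\E[\Delta(x_T)]\le(1-\eta)^T\Delta(x_0)+c\eta$, and $(1-\eta)^T\le e^{-\sqrt T}\le\eta$.
\end{proof}

\subsection{Comparison with the original statements}
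\begin{rmk}[Reading the pseudocode]\label{rmk:reading}
In the notation of \citet{ws}, our $T$ is $K$ for \srfw and \spiderfw, and $KS$ for \svrfw. Their \spider parameter $\epsilon$ equals $\eta$. Apart from rounding to integers, three points need comment.
\begin{enumerate}
\item The printed \svrfw returns its last iterate, but the accompanying proof bounds the average gap over all iterates. We prove the averaged statement. The last-iterate bound fails for nonconvex objectives (Section~\ref{sec:last}), and Corollary~\ref{cor:convex} covers the last iterate for g-convex ones. We also call the RLO at the current iterate, where $g_k$ lives, as their proof does.
\item The printed \spider batch size has $d(x_{k-1},x_k)$ without the square. Their complexity count uses the square, as do \citet{rspider}. The rate holds either way: without the square, a correction has price at most $D/(2nT)$, and Theorem~\ref{thm:main} follows with $\kappa^2=(D+C^2/B^2)/2$.
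\item We take a \spider correction that reaches the cap $m$ to use the whole sum. Their proof substitutes the uncapped size into the variance bound, which this reading justifies. We make no claim about drawing $m$ indices with replacement when the cap binds.
\end{enumerate}
\end{rmk}

\begin{rmk}[Constants]
The original theorems are stated as $O(1/\sqrt T)$. Their proofs end with $DC$, $\frac12LD^2$ and $D$, respectively, in place of our $2D\kappa$. For \srfw and \svrfw these values follow from \eqref{eq:compare} as well. There $e_k$ is centered given the past, so $\E\ip{e_k}{w}=0$ and the factor $2$ drops. For \svrfw, moreover, $\sqrt{V_k}\le LD\eta\,(k\bmod K)/K$, which averages to at most $\frac12LD\eta$. For \spiderfw, the factor $2$ drops on Hadamard manifolds, where $\Exp_x^{-1}$ is $1$-Lipschitz and so $\norm{w-u}\le D$. In the finite-sum case, however, its dependence on $C$ cannot be removed (Section~\ref{sec:C}).
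\end{rmk}

\section{Examples}\label{sec:examples}
Both examples are Euclidean, and neither is needed for the proofs above.

\subsection{The last iterate}\label{sec:last}
Let $m=1$, so that \svrfw uses exact gradients. Take $T=r^2$ for an integer $r\ge2$, so that $\eta=1/r$. On $\Xc=[0,1]^2$, start at $x_0=(1,0)$ and let
\[
\Phi(s,t)=s+t(s-\theta)-\tfrac12t^2,\qquad\theta=(1-\eta)^{T-r-1/2}\in(0,1).
\]
For every $r$ we may take $L=2$ and $C=3$, and we have $D=\sqrt2$ and $\Delta(x_0)\le\frac52$.

Write $x_k=(s_k,t_k)$. Since $\partial_s\Phi=1+t>0$, we get $s_k=(1-\eta)^k$. The derivative $\partial_t\Phi=s-\theta-t$ is positive at $(s_k,0)$ for $k<T-r$, so $t_{T-r}=0$. It is negative at $x_k$ for $k\ge T-r$, so $t_T=1-(1-1/r)^r\in[\frac12,\frac34]$. Testing the gap with $y=(s_T,1)$ gives
\[
\Gc(x_T)\ge(t_T+\theta-s_T)(1-t_T)\ge t_T(1-t_T)\ge\tfrac3{16}.
\]
Hence no bound on $\Gc(x_T)$ in terms of $L,C,D,\Delta(x_0)$ and $T$ tends to zero as $T\to\infty$.

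\subsection{Large component gradients}\label{sec:C}
Let $\Xc=[0,1]$, $x_0=1$ and $L=D=1$. Let half of the components be $(1+a)x$ and the other half $(1-a)x$, with $a>2T$. Then $\Phi(x)=\Gc(x)=x$.

A restart of finite-sum \spiderfw draws $2T$ samples. Its estimate is negative whenever components of the second kind form a strict majority. By symmetry this has probability at least $\frac14$, because a tie has probability at most $\frac12$. Corrections leave the estimate unchanged, since all gradients are constant. So $\E[y_k]\ge\frac14$ for every $k$, and $x_{k+1}=(1-\eta)x_k+\eta y_k$ gives $\E[x_k]\ge\frac14$. Thus $\E[\Gc(\hat x)]\ge\frac14$, although $L=D=\Delta(x_0)=1$.

\section{Discussion}
The geometry entered the proof of Theorem~\ref{thm:main} only through \eqref{eq:diam}, \eqref{eq:descent} and the fact that parallel transport is a linear isometry. The schedule entered only through the bound $V_k\le\kappa^2\eta^2$, so other schedules can be checked in the same way.

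For example, on a finite sum, restart with a full batch every $q=\lceil\sqrt m\rceil$ iterations, and otherwise correct from $k-1$ with $b_k=q$. Then $V_k\le q\cdot L^2D^2\eta^2/q$, and Theorem~\ref{thm:main} holds with $\kappa=LD$. The number of IFO calls is at most $\lceil T/q\rceil m+2qT=O(m+\sqrt m\,\epsilon^{-2})$. This improves on \svrfw and matches the Euclidean bound of \citet{ysc} and \citet{shen}.

\end{document}
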